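# What Can a Reward Model Teach? The Exponential Cost of a Fixed Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning for language models usually trains a policy against a fixed reward model. Particular reward models, including the ground truth, are known to be slow teachers, which has motivated the design of better ones. We study how fast the *best* reward model is when prompts share parameters. First, we prove that on two similar yes/no prompts, every reward model needs exponential time to reverse which prompt the policy is more likely to answer with "yes". This holds for almost every initial policy and any architecture whose gradients on the two prompts stay close. Second, we give a three-prompt task that takes exponential time for every reward model and every KL coefficient. Third, we prove that for linear softmax policies, some fixed reward model steers policy gradient exactly to any target policy, and we bound the time this takes. For two outputs the bounds match: with margin $\gamma$ and initial success probability $\alpha$, the best reward model needs time $\alpha^{-\Theta(1/\gamma^2)}$ in the worst case. A teacher that adapts to the current policy needs only polynomial time.

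## 1 Introduction

In Reinforcement Learning from Human Feedback (RLHF), and in training with verifiable rewards, one first chooses a reward and then maximizes it by policy gradient. The reward acts as a teacher, and its quality can be measured by how quickly the ground truth reward rises.

Razin et al. [1] showed that an accurate reward model can be a slow teacher because it induces low reward variance. They left open how reward models should be modified in response. Shang et al. [2] proved that the ground truth can be outperformed by a reward with deliberate errors, and Huang et al. [3] gave a reward for which policy gradient needs exponentially many steps. Each of these results identifies particular rewards that are slow. They leave open the possibility that a well-chosen reward is always fast, as is the case for a single prompt (Proposition 2). This raises the question:

<p align="center"><b><i>how fast can the best reward model teach?</i></b></p>

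We answer it for policies that share parameters across prompts. Suppose that two similar prompts require opposite answers, and the initial policy orders them the wrong way. We prove that every reward model takes exponential time to beat random guessing (Section 3.2). Any reward model that eventually succeeds must first make the reward variance exponentially small, however large it was initially. The barrier persists with sampled gradients. With a third prompt, it also persists for every KL coefficient (Section 3.3).

We then show that fixed reward models can teach anything, given enough time. For linear softmax policies, every policy in the class lies on the policy gradient trajectory of some reward model (Section 3.4). The resulting upper bound matches the lower bound up to a constant in the exponent. Finally, rescaling the ground truth reward according to the current policy gives polynomial time on all of these tasks (Section 3.5). Thus, a good teacher must in general respond to the student during training.

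## 2 Preliminaries

Let $\mathcal S$ be a set of $n$ prompts and $\mathcal Y$ a set of $K\ge2$ outputs. A policy $\pi_\theta(\cdot|x)$ is a distribution over $\mathcal Y$ for each $x\in\mathcal S$.

### 2.1 Reward Maximization

A *reward model* is any function $r:\mathcal S\times\mathcal Y\to[-1,1]$. As in [1], training is gradient flow $\dot\theta=\nabla\Phi(\theta)$ on

$$\Phi(\theta)=\frac1n\sum_{x\in\mathcal S}\Big(\mathbb E_{y\sim\pi_\theta(\cdot|x)}[r(x,y)]-\lambda\,\mathrm{KL}\big(\pi_\theta(\cdot|x)\,\|\,\pi_{\theta(0)}(\cdot|x)\big)\Big).$$

We take $\lambda=0$ except in Section 3.3. When $\lambda=0$, any fixed selection or weighting of prompts can be absorbed into $r$.

### 2.2 Teaching Time

Each prompt has one correct output $y^*(x)$, and the ground truth reward is its indicator. Write $p_x(\theta)=\pi_\theta(y^*(x)|x)$ and $V_{\rm G}(\theta)=\frac1n\sum_xp_x(\theta)$.

**Definition 1.** The *optimal teaching time* $T^*_\epsilon$ is the infimum, over all reward models, of the first time at which $V_{\rm G}(\theta(t))\ge1-\epsilon$.

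The reward model may be chosen with full knowledge of the correct outputs, the architecture, and the initial policy. It only has to stay fixed during training.

## 3 Theory: The Power and Limits of Fixed Reward Models

Theorems 1 and 4 are abridged, and Appendix A states them in full. All proofs are in Appendix B.

### 3.1 Technical Setting

**Linear softmax policies.** A *linear task* has $\pi_\theta(y|x)\propto\exp\langle\theta,\varphi(x,y)\rangle$, normalized so that $\|\varphi(x,y)-\varphi(x,y')\|\le1$. It has *margin* $\gamma$ if some unit vector $\theta^*$ satisfies

$$\langle\theta^*,\varphi(x,y^*(x))-\varphi(x,y)\rangle\ge\gamma\quad\text{for all }x\text{ and }y\ne y^*(x).$$

It has *coverage* $\alpha$ if $p_x(\theta(0))\ge\alpha$ for all $x$. Conditions of this kind are standard in the theory of post-training [3, 4].

**Similar prompts.** Let $\mathcal S=\{x_1,x_2\}$ and $\mathcal Y=\{\text{yes},\text{no}\}$. Let $z_i(\theta)$ be the log-odds of "yes" on $x_i$, which may be any twice continuously differentiable function. The prompts are *$\delta$-similar* at $\theta$ if

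$$\|\nabla z_1\|,\|\nabla z_2\|\le1\qquad\text{and}\qquad\|\nabla z_1-\nabla z_2\|\le\delta\,\|\nabla z_1+\nabla z_2\|.$$

This setting includes autoregressive models that reason before answering, provided the reward depends only on the prompt and the final answer.

**The linear pair.** Our basic example has $z_1=\theta_1/2+\gamma\theta_2$ and $z_2=\theta_1/2-\gamma\theta_2$, with $\gamma\le1/2$. The correct answers are "no" on $x_1$ and "yes" on $x_2$. This is a linear task with margin $\gamma$, and its prompts are $2\gamma$-similar. It is a rescaled form of the two-context bandit of Schaul et al. [5].

### 3.2 No Reward Model Can Quickly Reverse the Order of Similar Prompts

Define the *reversal time* as the first time at which $z_1=z_2$. If the prompts require opposite answers and are initially in the wrong order, then $V_{\rm G}<1/2$ until reversal.

**Theorem 1** (Abridged version of Theorem 5). *Fix initial log-odds with $|z_1|\ne|z_2|$, and suppose the prompts remain $\delta$-similar during training. For every reward model, the reversal time is at least $\exp(\Omega(1/\delta))$. If also $\|\nabla z_1\|=\|\nabla z_2\|$ throughout, it is at least $\exp(\Omega(1/\delta^2))$. The hidden constants depend only on the initial log-odds.*

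*Proof sketch (full proof in Appendix B.2).* The sum $z_1+z_2$ moves much faster than the difference $z_1-z_2$, unless the gradients from the two prompts nearly cancel. Each gradient is proportional to a reward gap times $\pi(\text{yes})\pi(\text{no})$. The latter factors differ initially and are equal at reversal. Hence no fixed pair of reward gaps gives cancellation at both stages. During the stage without cancellation, the sum drifts so far that the policy becomes almost deterministic. ∎

The collapse to a near-deterministic policy is a property of the path, so a learning rate schedule cannot avoid it. With sampled gradients it costs exponentially many samples. We show this for RLOO [6], the method used in the main experiments of [1].

**Theorem 2.** *Fix initial log-odds with $|z_1|\ne|z_2|$. There is $C>0$, depending only on them, such that the following holds for the linear pair with $\gamma\le C$. Run RLOO with any reward model, $G\ge2$ samples per prompt per step, and step sizes in $[0,\eta]$ that may depend on past steps, where $\eta\le1$. The probability that $z_1-z_2$ reaches or crosses zero within $T$ steps is at most*

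$$e^{-C/\eta}+2TG\,e^{-C/\gamma^2}.$$

The lower bound needs both a wrong initial order and unequal initial confidence.

**Proposition 1.**

1. *In the linear pair, suppose $z_2>z_1$ initially and all four initial probabilities are at least $p$. Then the ground truth reward attains $V_{\rm G}\ge1-\epsilon$ by time $4/(p^2\gamma^2\epsilon)$.*
2. *Consider a linear task with two outputs and margin $\gamma$, in which $p_x(\theta(0))=\alpha$ for every $x$. Then $T^*_\epsilon\le4n(1/\alpha+1/\epsilon)/\gamma^2$.*

Thus, in the linear pair, a fixed reward can sharpen a correct distinction in polynomial time, but generically needs exponential time to correct a wrong one. The second part shows why the barrier does not appear when training starts from the uniform policy.

### 3.3 KL Regularization Does Not Remove the Barrier

The KL penalty acts as a reward that depends on the current policy, and it can stop the drift used in Theorem 1. One more prompt is enough to defeat every choice of $\lambda$.

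**Theorem 3.** *For every sufficiently large $N$, there is a linear task with three prompts, two outputs, margin $N^{-3}/5$, and coverage $N^{-16}$ with the following property. For every reward model and every $\lambda\ge0$,*

$$V_{\rm G}(\theta(t))\le3/4\qquad\text{for all }t\le e^N.$$

*Proof sketch (full proof in Appendix B.4).* Learning the added prompt lowers the success probabilities of a similar pair. If the pair's rewards are not much larger than $\lambda$, these probabilities become exponentially small. If the rewards are much larger than $\lambda$, the penalty has little effect on the pair, and the obstruction of Theorem 1 returns. ∎

### 3.4 Every Policy Can Be Taught, and the Lower Bound Is Tight

It is not obvious that $T_\epsilon^*$ is finite. Policy gradient with linear features can converge to a suboptimal policy even when the reward is linear in the features [7].

**Theorem 4** (Abridged version of Theorem 6). *For any linear softmax class, initial policy, and target policy in the class, some reward model has a trajectory that reaches the target exactly in finite time. Moreover, every linear task with margin $\gamma$ and coverage $\alpha$ satisfies*

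$$T^*_\epsilon\le n\Big(\frac K{\alpha\epsilon}\Big)^{4K/\gamma^2}.$$

*Proof sketch (full proof in Appendix B.5).* View the outputs of each prompt as nodes of an electrical network. Rewards are voltages, and the conductance between $y$ and $y'$ is the time integral of $\pi(y|x)\pi(y'|x)$. The net currents then determine the total parameter change. Given conductances, we solve for voltages that produce the desired change. Training with those voltages gives new conductances, and Brouwer's theorem provides a consistent choice. A bound on the total current controls the length of the trajectory. ∎

**Corollary 1.** *Let $\alpha\le1/16$, $\gamma\le1/100$, and $\alpha\le\epsilon<1/2$. Every linear task with two outputs, margin $\gamma$, and coverage $\alpha$ has $T^*_\epsilon\le n\,\alpha^{-24/\gamma^2}$. Some such task with two prompts has $T^*_\epsilon\ge\alpha^{-1/(1000\gamma^2)}$.*

### 3.5 Teachers That Adapt Are Exponentially Faster

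An *adaptive teacher* may use a reward $r_\theta$ that depends on the current parameters. The reward is held constant when the gradient is computed. The next bound is an elementary exponential-loss argument, in the spirit of boosting [8] and adaptive prompt weighting [9]. We include it to complete the separation.

**Proposition 2.** *In a linear task with margin $\gamma$ and coverage $\alpha$, let $\Psi=\sum_x(1/p_x-1)$ and*

$$r_\theta(x,y)=\frac{\mathbb 1[y=y^*(x)]}{(1+\Psi)^2\,p_x^2}\in[0,1].$$

*This teacher attains $V_{\rm G}\ge1-\epsilon$ by time $2n(n/\alpha+1/\epsilon)/\gamma^2$. For $n=1$, it equals the fixed ground truth reward.*

In particular, the task of Theorem 3 is learned in time polynomial in $N$. The case $n=1$ shows that two prompts are the fewest for which an exponential lower bound is possible.

## 4 Related Work

**Reward models as teachers.** We adopt the optimization viewpoint of [1]. The separations in [1] use tabular policies, and those in [2] use a single prompt, so neither involves interaction between prompts. The closest lower bound is that of Huang et al. [3]. They give a single-prompt instance whose reward needs $\exp(\Omega(1/\sqrt\epsilon))$ steps to reach and keep accuracy $\epsilon$, for any KL coefficient. They also show that resetting the KL reference gives efficient algorithms. Theorem 3 applies to all rewards at a constant accuracy, so it shows that reward design cannot replace such interventions. Li et al. [10] prove an exponential lower bound for a particular reward in a multi-step environment.

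**Interference between prompts.** Schaul et al. [5] identified the mechanism on which our lower bounds build: negative interference and on-policy sampling produce winner-take-all dynamics and plateaus. Recent work studies interference between similar prompts [11] and the permanent loss of solvable prompts under binary rewards [12]. Our contribution is to show that no fixed choice of rewards avoids the plateaus, and to determine the cost of the best choice.

**Reward design and policy teaching.** Reward shaping [13], reward expressivity [14], and the implicit reward of DPO [15] concern which policies a reward makes optimal. Theorem 4 concerns which policies unregularized training reaches. Zhang et al. [16] separated adaptive from non-adaptive reward poisoning of Q-learning. Their separation comes from the difficulty of reaching states in a multi-step environment, whereas here every prompt is seen at every step.

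## 5 Conclusion

For linear softmax policies, some fixed reward model can teach any target. Yet the best one can be exponentially slower than a teacher that adapts, even with two prompts and two outputs. Consequently, no criterion for selecting a fixed reward model can guarantee efficient training on all tasks with good margin and coverage. This includes criteria that use accuracy, reward variance, and the initial policy.

### 5.1 Limitations and Future Work

**Richer training sets and outputs.** Theorem 1 assumes that training uses only the two prompts and that they remain similar. Further prompts, or rewards on intermediate tokens, can give a teacher more control. The upper bound has a factor $K$ in its exponent, and we do not know whether it is needed.

**Other algorithms.** We do not treat Adam, natural policy gradient, or a separate KL coefficient for each prompt. We report no experiments, and how often the obstruction occurs in large language models is open.

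## References

[1] N. Razin, Z. Wang, H. Strauss, S. Wei, J. D. Lee, S. Arora. What makes a reward model a good teacher? An optimization perspective. NeurIPS, 2025.

[2] S. Shang, H. Strauss, S. Wei, S. Arora, N. Razin. When errors can be beneficial: A categorization of imperfect rewards for policy gradient. arXiv:2604.25872.

[3] A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy, D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.

[4] A. Mousavi-Hosseini, M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957.

[5] T. Schaul, D. Borsa, J. Modayil, R. Pascanu. Ray interference: A source of plateaus in deep reinforcement learning. arXiv:1904.11455.

[6] A. Ahmadian et al. Back to basics: Revisiting REINFORCE-style optimization for learning from human feedback in LLMs. ACL, 2024.

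[7] M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155.

[8] Y. Freund, R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.

[9] K. Sun, Y. Zhao, J. Xin, Q. Long, W. Su. CurveRL: Principled distribution-aware context reweighting for LLM reasoning. arXiv:2605.24331.

[10] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.

[11] A. Barakat, S. Chakraborty, K. Pahwa, A. S. Bedi. Prompt interference in LLM post-training: Why pass@k optimization can degrade pass@1. arXiv:2602.21189.

[12] Solvable yet lost: A sharp theory of learning from binary rewards. arXiv:2612.42525.

[13] A. Y. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

[14] D. Abel et al. On the expressivity of Markov reward. NeurIPS, 2021.

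[15] R. Rafailov et al. Direct preference optimization. NeurIPS, 2023.

[16] X. Zhang, Y. Ma, A. Singla, X. Zhu. Adaptive reward-poisoning attacks against reinforcement learning. ICML, 2020.

## Appendix A: Detailed Statements

Let $\sigma(z)=1/(1+e^{-z})$.

**Theorem 5.** *Consider two yes/no prompts whose four initial probabilities are at least $p$. Evaluated at $\theta(0)$, let*

$$\ell_0=\Big|\ln\frac{\sigma'(z_2)}{\sigma'(z_1)}\Big|,\qquad\beta=\tanh(\ell_0/8),$$

*and assume $\ell_0>0$. Take any reward model, and suppose the prompts are $\delta$-similar along its trajectory until reversal, with $\delta\le\beta/2$. Set $E=\ell_0/(48\delta)$. If also $\|\nabla z_1\|=\|\nabla z_2\|$ along the trajectory, one may instead set $E=\beta\ell_0/(16\delta^2)$. Then the reversal time satisfies*

$$t_{\rm rev}\ge\tfrac12\big(p\,e^E-1/p\big).$$

*If $t_{\rm rev}<\infty$, then at some time $t\le t_{\rm rev}$, every reward model has variance at most $4e^{-E}/p$ on both prompts.*

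**Theorem 6.** *Consider a linear softmax class. Every policy in it has a parameter of the form*

$$\theta^\dagger=\theta(0)+\sum_{x,y}a(x,y)\varphi(x,y),\qquad\text{where }\sum_ya(x,y)=0\text{ for all }x.$$

*For such a representation, let $A=\frac12\sum_{x,y}|a(x,y)|$. Suppose $\pi_{\theta(0)}(y|x)\ge p>0$ whenever $a(x,y)\neq0$. Then some reward model satisfies $\theta(T)=\theta^\dagger$ at time*

$$T=nA\,p^{-2}e^{2(K-1)A}.$$

*Consequently, with margin $\gamma$ and coverage $\alpha$, we have $T^*_\epsilon\le n(K/(\alpha\epsilon))^{4K/\gamma^2}$ for all $\epsilon\in(0,1)$.*

## Appendix B: Deferred Proofs

### B.1 Notation and a Useful Lemma

We repeatedly use $e^{-|z|}/4\le\sigma'(z)\le e^{-|z|}$. For two yes/no prompts, put

$$u=z_1-z_2,\qquad c=z_1+z_2,\qquad\ell(u,c)=\ln\frac{\sigma'(z_2)}{\sigma'(z_1)},$$

and let $u_0,c_0$ be the initial values. Let $w_i=r(x_i,\text{yes})-r(x_i,\text{no})\in[-2,2]$.

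**Lemma 1.** *The function $\ell$ is 1-Lipschitz in each argument. Moreover, $\partial_u\ell$ has the sign of $c$, and $\partial_c\ell$ has the sign of $u$. In particular, $\ell$ has the sign of $uc$ and $|\ell|\le|u|$. Finally,*

$$\ln\frac{\sigma(z_1)}{\sigma(z_2)}=\frac{u-\ell}2,\qquad\ln\frac{\sigma(-z_2)}{\sigma(-z_1)}=\frac{u+\ell}2.\tag{1}$$

*Proof.* Since $(\ln\sigma')'(z)=-\tanh(z/2)$, we have $\ell=\int_{(c-u)/2}^{(c+u)/2}\tanh(z/2)\,dz$. Differentiating, and using $\ell(0,c)=0$, gives the first claims. The identities (1) follow from $\sigma(\pm z)^2=e^{\pm z}\sigma'(z)$. ∎

In Appendices B.2 and B.3 we assume $u_0,c_0>0$. This can be arranged by swapping the prompts and swapping the answers as needed. Then $0<\ell_0=\ell(u_0,c_0)\le u_0$.

### B.2 Proof of Theorem 5

Assume $t_{\rm rev}<\infty$, so $(w_1,w_2)\ne(0,0)$. With $v_i=w_i\sigma'(z_i)$, the flow is

$$\dot\theta=\tfrac12(v_1\nabla z_1+v_2\nabla z_2)=\tfrac14\big((v_1+v_2)\nabla c+(v_1-v_2)\nabla u\big).$$

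Call a time *unbalanced* if $|v_1+v_2|\ge\beta|v_1-v_2|$.

**Step 1: At unbalanced times, $c$ moves much faster than $u$.** At such a time, $q=(v_1+v_2)/4$ is nonzero, and $\dot\theta=q(\nabla c+\rho\nabla u)$ with $|\rho|\le1/\beta$. Therefore

$$\dot c=q\big(\|\nabla c\|^2+\rho\langle\nabla u,\nabla c\rangle\big),\qquad\dot u=q\big(\langle\nabla u,\nabla c\rangle+\rho\|\nabla u\|^2\big).$$

Since $\|\nabla u\|\le\delta\|\nabla c\|$ and $\delta\le\beta/2$, we get $\dot c/q\ge\frac12\|\nabla c\|^2$ and $|\dot u/q|\le\frac32\delta\|\nabla c\|^2$. Thus

$$|\dot u|\le\kappa|\dot c|\tag{2}$$

with $\kappa=3\delta$. If the gradient norms are equal, then $\langle\nabla u,\nabla c\rangle=0$, and (2) holds with $\kappa=\delta^2/\beta$. In both cases $E=\ell_0/(16\kappa)$. On an interval of unbalanced times $q$ keeps its sign, so $c$ is monotone.

**Step 2: Every reward model has a long unbalanced interval.** Define two subintervals of $[0,t_{\rm rev}]$:

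- $I_{\rm early}$ runs from time $0$ to the first time at which $u=u_0-\ell_0/4$.
- $I_{\rm late}$ runs from the last time before reversal at which $u=\ell_0/4$ to $t_{\rm rev}$.

We claim that one of them consists entirely of unbalanced times. If $w_1w_2\ge0$, every time is unbalanced. Otherwise put $k=\ln|w_1/w_2|$. Then

$$\frac{|v_1+v_2|}{|v_1-v_2|}=\tanh\frac{|\ell-k|}2,$$

so a time is unbalanced exactly when $|\ell-k|\ge\ell_0/4$.

*Case 1: $|k|\ge\ell_0/2$.* On $I_{\rm late}$ we have $|\ell|\le u\le\ell_0/4$, so this interval is unbalanced.

*Case 2: $|k|<\ell_0/2$ and $w_1<0<w_2$.* At any time in $I_{\rm early}$ with $c\ge c_0$, Lemma 1 gives $\ell(u,c)\ge\ell(u,c_0)\ge3\ell_0/4$. Hence $\ell-k>\ell_0/4$ on a neighborhood of that time. This neighborhood is unbalanced and has $q>0$, so $c$ is nondecreasing on it. It follows that $c\ge c_0$ throughout $I_{\rm early}$, and so this interval is unbalanced.

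*Case 3: $|k|<\ell_0/2$ and $w_2<0<w_1$.* The function $U=e^k\sigma(z_1)-\sigma(z_2)$ is an increasing affine function of $\Phi$, so it never decreases. Suppose some time in $I_{\rm early}$ has $|\ell-k|<\ell_0/4$. Since $u\ge3\ell_0/4$ there,

$$u-\ell>\ell_0/2-k>-2k,\qquad u+\ell>\ell_0/2+k>2k.$$

By (1), these inequalities give $U>0$ and $U>e^k-1$, respectively. At reversal, however, $U=(e^k-1)\sigma(z_1)\le\max\{0,e^k-1\}$. This is a contradiction, so $I_{\rm early}$ is unbalanced.

**Step 3: The policy becomes almost deterministic.** On the unbalanced interval, $u$ changes by $\ell_0/4$. By (2) and monotonicity, $c$ changes by at least $\ell_0/(4\kappa)=4E$. Thus $|c|\ge2E$ at one endpoint. At both endpoints, $0\le u\le u_0\le2\ln(1/p)$. So at some time $t\le t_{\rm rev}$,

$$\mu:=\min_i|z_i|\ge\frac{|c|-u}2\ge E-\ln(1/p).$$

At that time, any reward has variance at most $4\sigma'(z_i)\le4e^{-E}/p$ on $x_i$.

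Finally, $|\dot z_i|\le\|\dot\theta\|\le2e^{-\mu}$ along the trajectory. Hence $e^{\mu(t)}\le e^{\mu(0)}+2t\le1/p+2t$, which gives the time bound. ∎

### B.3 Proof of Theorem 2

RLOO averages $\nabla\ln\pi_\theta(y|x)$ over the $G$ samples, weighting each by its reward minus the mean reward of the others. Suppose a step has size $\eta_t$, and $j_i$ of the samples on $x_i$ are "yes". Averaging over the two prompts, the update is $\xi_1\nabla z_1+\xi_2\nabla z_2$, where

$$\xi_i=\frac{\eta_tw_i}2\cdot\frac{j_i(G-j_i)}{G(G-1)}.$$

Given the past, $\xi_1$ and $\xi_2$ are independent, $|\xi_i|\le\eta/2$, and $\mathbb E|\xi_i|=\eta_t|w_i|\sigma'(z_i)/2$. The step changes $c$ by $(\xi_1+\xi_2)/2$ and $u$ by $2\gamma^2(\xi_1-\xi_2)$. For small $C$, each change in $u$ is at most $\ell_0/16$ in size.

Call a state *frozen* if $u>0$ and $\min_i|z_i|\ge C/\gamma^2$. Leaving a frozen state requires sampling a minority answer, which has probability at most $2Ge^{-C/\gamma^2}$ per step. It therefore suffices to show that, outside an event of probability $e^{-C/\eta}$, reversal is preceded by a frozen state.

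If $w_1\ge0\ge w_2$, then $u$ never decreases. If $w_1w_2\ge0$, then $|u-u_0|\le4\gamma^2|c-c_0|$, so for small $C$ the first state with $u\le u_0/2$ is frozen.

It remains to treat $w_1<0<w_2$, where $u$ never increases. Put $k=\ln|w_1/w_2|$, and define stopping times $s\le s'$ and variables $X,Y$ as follows.

- If $k\ge\ell_0/2$, let $s$ and $s'$ be the first steps with $u\le\ell_0/4$ and $u\le\ell_0/8$. Set $(X,Y)=(|\xi_1|,|\xi_2|)$.
- If $k<\ell_0/2$, let $s=0$, and let $s'$ be the first step with $u\le u_0-\ell_0/8$ or $c\le c_0-\ell_0/8$. Set $(X,Y)=(|\xi_2|,|\xi_1|)$.

On the steps in $[s,s')$, Lemma 1 gives $\ell\le\ell_0/4$ in the first case and $\ell\ge3\ell_0/4$ in the second. In both, the conditional means satisfy $\mathbb EX\ge e^b\,\mathbb EY$, where $b=\min\{1,\ell_0/4\}$.

Let $h=b/(6\eta)$. For $x\ge0$ we have $e^x\le1+xe^x$ and $e^{-x}\le1-xe^{-x}$. Together with independence, these give

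$$\mathbb E\exp\big(h(e^{b/2}Y-X)\big)\le\exp\big(h(e^{5b/6}\,\mathbb EY-e^{-b/6}\,\mathbb EX)\big)\le1.$$

Apply the maximal inequality for nonnegative supermartingales. Except with probability $e^{-h\ell_0/4}\le e^{-C/\eta}$, all partial sums from $s$ up to $s'$ satisfy

$$\textstyle\sum X>e^{b/2}\sum Y-\ell_0/4.\tag{3}$$

Assume (3), and suppose reversal occurs. In the second case, (3) rules out stopping because $c\le c_0-\ell_0/8$. So in both cases $u$ falls by at least $\ell_0/16$ between $s$ and $s'$, which gives $\sum(X+Y)\ge\ell_0/(32\gamma^2)$. Rearranging (3) yields

$$\textstyle\sum(X-Y)\ge\tanh(b/4)\sum(X+Y)-\ell_0/4.$$

Hence $c$ changes by $\Omega(1/\gamma^2)$ between $s$ and $s'$. Both states have $0<u\le u_0$, so for small $C$ one of them is frozen. ∎

### B.4 Proof of Theorem 3

All estimates below are for $N$ larger than an absolute constant.

**The task.** For prompts $x_0,x_1,x_2$, give the wrong output feature $0$ and the correct output feature $\psi_i/2$, where

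$$\psi_0=(0,0,N^{-3}),\qquad\psi_1=(1,N^{-1},-N^{-1}),\qquad\psi_2=(-1,N^{-1},-N^{-1}).$$

The vector $(0,2,1)/\sqrt5$ certifies margin $N^{-3}/5$. Let $m_i$ be the log-odds of the correct output on $x_i$. The features are linearly independent, so we can choose the initial log-odds to be

$$b=(-6,\,-D,\,-D-8),\qquad D=15\ln N.$$

This gives coverage $N^{-16}$.

Let $w_i\in[-2,2]$ be the reward of the correct output minus that of the wrong one. Put

$$\omega_i=w_i-\lambda(m_i-b_i),\qquad v_i=\sigma'(m_i)\,\omega_i,\qquad\Gamma_{ij}=\langle\psi_i,\psi_j\rangle.$$

Gradient flow gives $\dot m=\Gamma v/12$. We speed up time by a factor of 12, which only strengthens the claim. Then $m=b+\Gamma a$, where $\dot a=v$ and $a(0)=0$. With $S=m_1+m_2$ and $\Delta=m_1-m_2$, this reads

$$\begin{aligned}m_0+6&=N^{-6}a_0-N^{-4}(a_1+a_2),\\ S-S(0)&=4N^{-2}(a_1+a_2)-2N^{-4}a_0,\\ \Delta-8&=2(a_1-a_2).\end{aligned}\tag{4}$$

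Solving the first two equations gives

$$\begin{aligned}a_0&=2N^6(m_0+6)+\tfrac12N^4(S-S(0)),\\ a_1+a_2&=N^4(m_0+6)+\tfrac12N^2(S-S(0)).\end{aligned}\tag{5}$$

The off-diagonal entries of $\Gamma$ are negative. By (4) and (5), all entries of $\Gamma^{-1}$ lie in $[1,2N^6]$.

Suppose for contradiction that $V_{\rm G}>3/4$ at a time $t^*\le e^N$. Then every success probability exceeds $1/4$, and the last two sum to more than $1$. Hence every $m_i>-2$, while $S>0$ and $|\Delta|<S+4$. By (4) and (5),

$$a_0(t^*)>8N^6,\qquad a_1(t^*)>1,\qquad a_2(t^*)>1.\tag{6}$$

From now on we consider only times in $[0,t^*]$.

**Step 1: A comparison bound.** Let $h>b$ coordinatewise, and suppose $v_i\le2e^{-2N}$ whenever $m_i\ge h_i$. We claim that, coordinatewise,

$$a(t)\le\bar a(t):=\Gamma^{-1}(h-b+te^{-N}\mathbf 1)\le\Gamma^{-1}(h-b+\mathbf 1).\tag{7}$$

Initially $a<\bar a$. At a first time of contact, $a_i=\bar a_i$ for some $i$ and $a\le\bar a$. The negative off-diagonal entries then give $m_i\ge(b+\Gamma\bar a)_i\ge h_i$. Thus $\dot a_i\le2e^{-2N}<e^{-N}\le\dot{\bar a}_i$, which is impossible at a first contact.

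The choice $h=2N\mathbf 1$ is admissible for every $\lambda\ge0$, and gives $a_i\le18N^7$. Similarly, $v_i\ge-2e^{-2N}$ whenever $m_i\le-2N$, so the mirrored argument gives $a_i\ge-18N^7$. The absolute row sums of $\Gamma$ are at most 3. Therefore

$$|m_i-b_i|\le N^8\quad\text{for all }i.\tag{8}$$

If $w_0\le2\lambda$, then $h=(-4,2N,2N)$ is admissible. In that case (5) and (7) give $a_0\le6N^6+3N^5$, contradicting (6). Also, (6) forces each of $v_1,v_2$ to be positive at some time. Together with (8), these facts give

$$w_0>2\lambda,\qquad\lambda<1,\qquad w_1,w_2>-\lambda N^8.\tag{9}$$

Let $W=\max\{w_1,w_2\}$.

**Step 2: The case $W\le\lambda N^9$.** By (8) and (9), $\lambda>0$ and $|v_i|\le2\lambda N^9e^{m_i}$ for $i=1,2$. Let $t_1$ be the first time at which $|a_1|+|a_2|=1$. It exists by (6). On $[0,t_1]$,

$$m_1,m_2\le-D+2-a_0/N^4,\qquad|m_0+6-a_0/N^6|\le N^{-4}.$$

Whenever $0\le a_0\le N^6$ in this interval, we have $m_0+6\in[-\frac12,\frac32]$. By (9), this gives $v_0\ge\sigma'(7)\lambda/2\ge\lambda/N$. Hence $a_0(t)\ge\min\{\lambda t/N,N^6\}$ on $[0,t_1]$. It follows that

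$$\begin{aligned}1\le\int_0^{t_1}(|v_1|+|v_2|)\,dt&\le4\lambda N^9e^{2-D}\int_0^{e^N}\big(e^{-\lambda t/N^5}+e^{-N^2}\big)\,dt\\&\le4e^2N^{-6}(N^5+1)<1,\end{aligned}$$

a contradiction.

**Step 3: The case $W>\lambda N^9$.** For $i=1,2$, we now have $|\omega_i-w_i|\le W/N$ and $-W/N\le w_i\le W$. The ratio $Q=\sigma'(m_1)/\sigma'(m_2)$ is within a factor 4 of $e^{|m_2|-|m_1|}$. While $S\le0$,

$$|m_2|-|m_1|=\operatorname{sign}(\Delta)\min\{|S|,|\Delta|\}.$$

We claim that there are times $t_1<t_2$ with the following properties.

- (a) $v_1+v_2>0$ on $[0,t_2]$.
- (b) $S\in[-9,0]$ on $[t_1,t_2]$, and $S(t_2)-S(t_1)=1$.
- (c) Either $v_1\ge3|v_2|$ throughout $[t_1,t_2]$, or $v_2\ge3|v_1|$ throughout.

*Suppose $w_1\ge w_2/50$.* Then $w_1\ge W/50$. Let $t_2$ be the first time at which $S=-8$, and $t_1$ the last earlier time at which $S=-9$. At a time in $[0,t_2]$ with $\Delta\ge8$, we have $Q\ge e^8/4>700$. This implies $v_1>3|v_2|$ and $\dot\Delta>0$. Since $\Delta(0)=8$, these inequalities persist on $[0,t_2]$, proving (a)–(c).

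*Suppose $w_1<w_2/50$.* Then $W=w_2$. Let $t_2$ be the first time at which $S=0$, and $t_1$ the last earlier time at which $S=-1$. On $[t_1,t_2]$ we have $Q\le4e<11$, so $v_2>3|v_1|$. This proves (b) and (c).

For (a), if $w_1>W/N$, then both $v_1$ and $v_2$ are positive. Otherwise $|\omega_1|\le2W/N$. At a time in $[0,t_2]$ with $\Delta\le8$, we then have $Q\le4e^8$, so $v_2>|v_1|$ and $\dot\Delta<0$. These inequalities persist from time $0$, proving (a).

We now use the claim. By (4) and (a), $\dot\omega_0\ge-\lambda N^{-6}\sigma'(m_0)\,\omega_0$ on $[0,t_2]$. Since $\omega_0(0)>0$, it follows that $v_0>0$ there. On $[t_1,t_2]$, equations (4) and property (c) then give

$$\dot S\le4N^{-2}(v_1+v_2)\le4N^{-2}|\dot\Delta|.$$

By (b) and (c), $\Delta$ moves monotonically through a range of length at least $N^2/4$. It therefore traverses a unit interval on which $|\Delta|\ge N^2/8-1$. There, $|m_1|,|m_2|\ge N^2/16-5$, and so

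$$|\dot\Delta|\le4(2+N^8)\,e^{5-N^2/16}<e^{-N}.$$

Traversing this interval takes longer than $e^N$, a contradiction. ∎

### B.5 Proof of Theorem 6

Parameter components orthogonal to all differences $\varphi(x,y)-\varphi(x,y')$ do not affect the policy. This gives the stated representation. We may assume $A>0$.

An *edge* $e$ consists of a prompt $x$ and a pair of distinct outputs $y,y'$, with a fixed orientation. For a function $f$ on $\mathcal S\times\mathcal Y$, write $d_ef=f(x,y)-f(x,y')$. Put $q_e(\theta)=\pi_\theta(y|x)\pi_\theta(y'|x)$. The gradient of an expected reward is its covariance with the features, so

$$n\nabla\Phi(\theta)=\sum_eq_e(\theta)\,d_er\,d_e\varphi.\tag{10}$$

**Step 1: From conductances to rewards.** Let $g=(g_e)$ be positive conductances. For each $x$, let $\rho_g(x,\cdot)$ be the solution with zero sum of

$$\sum_{y'\ne y}g_{x,\{y,y'\}}\big(\rho_g(x,y)-\rho_g(x,y')\big)=a(x,y)\quad\text{for all }y.\tag{11}$$

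The Laplacian of a connected weighted graph is invertible on vectors with zero sum. So $\rho_g$ exists, is unique, and depends continuously on $g$.

Fix $x$ and order the outputs by decreasing $\rho_g$. Sum (11) over the first $j$ outputs. The left side becomes the sum of $g_e|d_e\rho_g|$ over the edges leaving this set. The right side is at most $\frac12\sum_y|a(x,y)|$. Every edge of $x$ leaves at least one of these $K-1$ sets. Therefore

$$g_e|d_e\rho_g|\le A\ \text{ for every }e,\qquad\sum_eg_e|d_e\rho_g|\le(K-1)A.\tag{12}$$

**Step 2: A consistent choice of conductances.** Let $\theta_g(s)$, for $s\in[0,1]$, solve

$$\frac{d\theta}{ds}=\sum_eq_e(\theta)\,d_e\rho_g\,d_e\varphi,\qquad\theta_g(0)=\theta(0).$$

The vector field is bounded and smooth, so the solution exists and depends continuously on $g$. Define

$$g_e^-=q_e(\theta(0))\exp(-2(K-1)A),\qquad F(g)_e=\max\Big\{g_e^-,\int_0^1q_e(\theta_g(s))\,ds\Big\}.$$

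The map $F$ sends the box $\prod_e[g_e^-,1]$ continuously into itself. By Brouwer's theorem it has a fixed point $g$.

At this fixed point, $\int_0^1q_e\,ds\le g_e$. By (12) and $\|d_e\varphi\|\le1$, the path $\theta_g$ has length at most $(K-1)A$. Since $\|\nabla\ln\pi_\theta(y|x)\|\le1$, we get $q_e(\theta_g(s))\ge g_e^-$ along the whole path. Thus the integral attains the maximum in $F(g)_e$, that is, $g_e=\int_0^1q_e\,ds$. By (11),

$$\theta_g(1)-\theta(0)=\sum_eg_e\,d_e\rho_g\,d_e\varphi=\sum_{x,y}a(x,y)\varphi(x,y).$$

Hence $\theta_g(1)=\theta^\dagger$.

**Step 3: Normalization.** If $\rho_g(x,\cdot)$ is not constant, (11) shows that $a(x,\cdot)$ is positive at its maximum and negative at its minimum. The edge joining these two outputs has $g_e\ge p^2\exp(-2(K-1)A)$. By (12), the range of $\rho_g(x,\cdot)$ has length at most

$$R=Ap^{-2}\exp(2(K-1)A).$$

Since $\rho_g(x,\cdot)$ sums to zero, $r=\rho_g/R$ takes values in $[-1,1]$. By (10), its gradient flow is $\theta_g(t/(nR))$, which reaches $\theta^\dagger$ at time $T=nR$.

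**Step 4: The bound under margin and coverage.** Put $M=\ln(K/(\alpha\epsilon))$ and $\psi_{xy}=\varphi(x,y^*(x))-\varphi(x,y)$. Let $\theta^\dagger$ be the Euclidean projection of $\theta(0)$ onto

$$\{\theta:\langle\theta,\psi_{xy}\rangle\ge\ln(K/\epsilon)\text{ for all }x\text{ and }y\ne y^*(x)\}.$$

Every point of this polyhedron has $V_{\rm G}\ge1-\epsilon$. The polyhedron contains $\theta(0)+(M/\gamma)\theta^*$, so $\|\theta^\dagger-\theta(0)\|\le M/\gamma$.

The optimality conditions give $\theta^\dagger-\theta(0)=\sum\nu_{xy}\psi_{xy}$, with $\nu\ge0$ supported on tight constraints. This is a representation of the required form, with $A=\sum\nu_{xy}$. Taking the inner product with $\theta^*$ gives $A\le M/\gamma^2$.

A tight constraint has $\langle\theta(0),\psi_{xy}\rangle\le\ln(K/\epsilon)+A$, and hence $\pi_{\theta(0)}(y|x)\ge e^{-M-A}$. Correct outputs satisfy the same bound. Taking $p=e^{-M-A}$ and using $\gamma\le1$, we conclude that

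$$T^*_\epsilon\le nAe^{2M+2KA}\le n\,e^{(2K+3)M/\gamma^2}\le n\,e^{4KM/\gamma^2}.\qquad∎$$

### B.6 Proof of Corollary 1

The upper bound follows from Theorem 6, because $2/(\alpha\epsilon)\le\alpha^{-3}$.

For the lower bound, take the linear pair with initial success probabilities $\alpha$ on $x_1$ and $1/2$ on $x_2$. Reaching $V_{\rm G}>1/2$ requires reversal. The gradient norms are equal, and

$$p=\alpha,\qquad\delta=2\gamma,\qquad\ell_0\ge\ln\frac1{4\alpha}\ge\frac12\ln\frac1\alpha,\qquad\beta\ge\frac16.$$

With $L=1/(768\gamma^2)>13$, Theorem 5 gives

$$T^*_\epsilon\ge\tfrac12\big(\alpha^{1-L}-\alpha^{-1}\big)\ge\alpha^{2-L}\ge\alpha^{-1/(1000\gamma^2)}.\qquad∎$$

### B.7 Proofs of Propositions 1 and 2

*Proposition 1, part 1.* Under the ground truth reward,

$$\dot u=-\gamma^2\big(\sigma'(z_1)+\sigma'(z_2)\big),\qquad\dot c=\tfrac14\big(\sigma'(z_2)-\sigma'(z_1)\big).$$

Thus $u$ stays negative. By Lemma 1, $\dot c$ has the sign of $-c$, so $|c|\le|c_0|\le2\ln(1/p)$. Hence $\sigma'(z_i)\ge pe^{-|u|/2}/4$, and $e^{|u|/2}$ grows at rate at least $p\gamma^2/4$. Both correct answers have log-odds at least $(|u|-|c|)/2$. This is at least $\ln(1/\epsilon)$ once $e^{|u|/2}\ge1/(p\epsilon)$. ∎

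*Proposition 1, part 2.* Let $\psi_x$ be the feature of the correct output minus that of the wrong one. Let $\bar\psi=\sum_xw_x\psi_x$ be the point of least norm in their convex hull. Then $\|\bar\psi\|\ge\gamma$ and $\langle\psi_x,\bar\psi\rangle\ge\|\bar\psi\|^2$, with equality whenever $w_x>0$.

Give reward $w_x$ to the correct output and $0$ to the wrong one. Along the ray from $\theta(0)$ in direction $\bar\psi$, all prompts with $w_x>0$ share the same log-odds $m$, and the other prompts have log-odds at least $m$. The gradient on this ray is $\sigma'(m)\bar\psi/n$. So the flow follows the ray, with $\dot m\ge\gamma^2e^{-|m|}/(4n)$. Integrating from $-\ln(1/\alpha)$ to $\ln(1/\epsilon)$ gives the bound. ∎

*Proposition 2.* The reward lies in $[0,1]$ because $1/p_x\le1+\Psi$, with equality when $n=1$. In the notation of Appendix B.5,

$$\Psi=\sum_x\sum_{y\ne y^*(x)}e^{-\langle\theta,\psi_{xy}\rangle}.$$

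The margin condition therefore gives $\|\nabla\Psi\|\ge\langle-\nabla\Psi,\theta^*\rangle\ge\gamma\Psi$. The flow is $\dot\theta=-\nabla\Psi/(n(1+\Psi)^2)$, so

$$\dot\Psi\le-\frac{\gamma^2\Psi^2}{n(1+\Psi)^2}.$$

Initially $\Psi\le n/\alpha$. The time until $\Psi\le\epsilon$ is thus at most

$$\frac n{\gamma^2}\int_\epsilon^{n/\alpha}\Big(1+\frac1s\Big)^2ds\le\frac{2n}{\gamma^2}\Big(\frac n\alpha+\frac1\epsilon\Big).$$

From then on, $p_x\ge1/(1+\epsilon)\ge1-\epsilon$ for every prompt. ∎
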